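\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{The unique equilibrium of a household mean-field model of antimicrobial resistance:\\[4pt]
\large a short proof by hitting probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the household mean-field model of antimicrobial resistance of Soma et al. Each node of a household acquires resistance at a positive background rate, plus nonnegative linear contributions from the other nodes and from the community, and loses it at a fixed positive rate. Soma et al.\ proved that under any constant intervention the model has a single equilibrium, which is globally attracting and is determined by a scalar equation. We give a short, self-contained proof of their full theorem. For each set of nodes we follow the probability that it contains a carrier. A direct computation shows that, under the same intervention, these probabilities for any solution are at least $1-e^{-\delta t}$ times those for any other, where $\delta$ is the smallest background rate left by the intervention. This inequality, together with its version for two ordered interventions, replaces all the couplings and the graphical construction of the original proof. It also gives an explicit exponential rate of convergence.
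\end{abstract}

%======================================================================
\section{Introduction}\label{sec:intro}
%======================================================================

Resistant bacteria circulate among the people, the animals and the soil of a household, and between the household and its community. \citet{soma2026} describe this by a nonlinear equation for the law of one household and use it to choose interventions. Their analysis of long programmes rests on a structural result, Theorem~4.9 of their paper: for all admissible rates, a constant intervention leads to one equilibrium, whatever the initial state. That theorem is the subject of this paper.

Equilibria of household SIS epidemics have been studied by \citet{ball1999}, \citet{ghoshal2004}, \citet{neal2006} and \citet{forien2022}. Those models have exchangeable household members and no background acquisition, and their behaviour depends on a threshold. For the present model, the only proof we know is the one in \citep{soma2026}. It compares linear chains by a Poisson coupling and Strassen's theorem (Lemma~4.1 there), passes to the nonlinear equation by a monotone iteration (Theorem~4.2), constructs extremal equilibria (Propositions~4.5 and~4.6), and identifies them with the extreme roots of a scalar equation (Theorem~4.7). To show that these roots coincide, it thins the arrivals in a graphical construction (Lemma~4.8) and uses a further coupling to make the resulting inequality strict.

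In this paper we replace these steps by a change of coordinates and one differential inequality. Both tools are classical. The coordinates come from the duality of additive particle systems \citep{harris1978,griffeath1979}. Comparison with a scaled solution is the usual method for sublinear cooperative systems \citep{krasnoselskii1964,smith1986}, of which the multigroup model of \citet{lajmanovich1976} is the best known epidemic example. We combine them as follows, under Assumption~\ref{ass:main} below.
\begin{enumerate}
\item We write a closed equation for the probabilities that given sets of nodes contain a carrier (Lemma~\ref{lem:hit}).
\item We check that any solution multiplied by $1-e^{-\delta t}$ is a subsolution. Since it starts from zero, it lies below every solution (Proposition~\ref{prop:key}).
\item We deduce all the assertions of \citep[Theorem~4.9]{soma2026}, with an exponential rate in addition (Theorem~\ref{thm:main}).
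\end{enumerate}
Apart from calculus and linear algebra, the proof uses only Gronwall's lemma and the fact that a finite irreducible Markov chain has a unique stationary law, which charges every state.

Section~\ref{sec:model} recalls the model, and Sections~\ref{sec:hit} and~\ref{sec:main} contain the whole proof. Section~\ref{sec:further} gives some by-products, and Section~\ref{sec:discussion} discusses related methods and the scope of the argument.

%======================================================================
\section{The model}\label{sec:model}
%======================================================================

\subsection{One household}

Let $V=\{1,\dots,n\}$ be the set of nodes. The state of a household is the set $x\subset V$ of nodes that carry resistance. Under a community pressure $s\ge0$, a node $k\notin x$ joins $x$ at rate
\[
c_k+d_ks+\sum_{j\in x}b_{jk},
\]
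and a node $k\in x$ leaves $x$ at rate $\gamma_k$.

\subsection{Interventions}

The coefficients depend on an intervention $u\in[0,\bar u]^n$ through
\[
c_k=(1-u_k)\alpha_k^0,\qquad d_k=(1-u_k)\eta_k,\qquad b_{jk}=\theta_j(u)\beta_{jk}.
\]
We denote the generator of the chain by $Q(s,u)$. Unless it is said to be constant, $u$ may be any measurable function of time.

\subsection{The mean-field equation}

Let $\Delta$ be the set of probability laws on the subsets of $V$. A community whose households have law $p\in\Delta$ produces the pressure $s(p)$, and evolves by
\begin{equation}\label{eq:mf}
\dot p=p\,Q\big(s(p),u\big),\qquad s(p)=\sum_k\omega_k\,p\{x:k\in x\},\qquad p(0)\in\Delta.
\end{equation}

\begin{assumption}\label{ass:main}
We have $\alpha_k^0>0$, $\gamma_k>0$, $\eta_k,\omega_k,\beta_{jk}\ge0$, $\hat\omega:=\sum_k\omega_k>0$ and $0<\bar u<1$. Each $\theta_j$ is nonnegative, continuous, and nonincreasing in each $u_k$.
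\end{assumption}

Solutions exist for all $t\ge0$ and stay in $\Delta$. Indeed, with $\max\{s(p),0\}$ in place of $s(p)$ the right-hand side is locally Lipschitz in $p$ and the matrix is always a generator, so the solution is the law of a Markov chain.

For constant $u$ and $s\ge0$, the generator $Q(s,u)$ is irreducible because $c_k,\gamma_k>0$. Let $\pi_u(s)$ be its stationary law, and put
\[
g_u(s)=s\big(\pi_u(s)\big)\in(0,\hat\omega].
\]
By Cramer's rule, $\pi_u(s)$ and $g_u(s)$ are continuous in $(s,u)$ and rational in $s$.

\begin{remark}[The One Health model]\label{rem:source}
The model of \citep{soma2026} has three nodes: people, animals and soil. There $\theta_j=1-u_j$ for the soil and $\theta_j=1$ otherwise, $\alpha^0_k=(1-\varphi)\alpha_k$ and $\eta_k=\varphi\alpha_k/(\omega\cdot\bar m)$, with $\alpha_k>0$, $0\le\varphi<1$ and $\omega\cdot\bar m>0$. Assumption~2.1 of that paper therefore implies ours. As in its Remark~2.2, we allow any $n$ and treat $\alpha^0$, $\eta$ and $\omega$ as independent parameters.
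\end{remark}

%======================================================================
\section{Hitting probabilities}\label{sec:hit}
%======================================================================

The \emph{hitting probabilities} of $p\in\Delta$ are
\[
h_A=p\{x:x\cap A\neq\emptyset\},\qquad A\subset V.
\]
They determine $p$, since inclusion--exclusion gives
\begin{equation}\label{eq:inv}
p(x)=\sum_{B\subset x}(-1)^{|x\setminus B|}\,(1-h_{V\setminus B}).
\end{equation}
We work with vectors $v=(v_A)$ indexed by the nonempty subsets of $V$, with the convention $v_\emptyset=0$. Products and inequalities of vectors are taken coordinate by coordinate. Set $c_A=\sum_{k\in A}c_k$, $d_A=\sum_{k\in A}d_k$, and
\[
\sigma(v)=\sum_k\omega_kv_{\{k\}},\qquad
(Gv)_A=\sum_{k\in A,\,j\notin A}b_{jk}\,(v_{A\cup\{j\}}-v_A)+\sum_{k\in A}\gamma_k\,(v_{A\setminus\{k\}}-v_A).
\]
Then $s(p)=\sigma(h)$, and $G$ is a \emph{Metzler} matrix, that is, its off-diagonal entries are nonnegative.

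\begin{lemma}[Change of coordinates]\label{lem:hit}
If $\dot p=pQ(s,u)$, then $\dot h=(c+sd)(1-h)+Gh$. In particular, \eqref{eq:mf} becomes
\begin{equation}\label{eq:h}
\dot h=F_u(h),\qquad F_u(h):=\big(c+\sigma(h)d\big)(1-h)+Gh.
\end{equation}
\end{lemma}

\begin{proof}
We count the transitions into and out of the event $\{x\cap A\ne\emptyset\}$. If $x$ misses $A$, which has probability $1-h_A$, acquisition from outside reaches $A$ at rate $c_A+sd_A$. If $x$ misses $A$ and contains $j\notin A$, which has probability $h_{A\cup\{j\}}-h_A$, transmission from $j$ reaches $A$ at rate $\sum_{k\in A}b_{jk}$. The event can be left only from a state with $x\cap A=\{k\}$ for some $k$; this has probability $h_A-h_{A\setminus\{k\}}$, and the rate is $\gamma_k$.
\end{proof}

Lemma~\ref{lem:hit} is the infinitesimal form of additive duality \citep{harris1978,griffeath1979}: $G$ generates the dual chain, stopped at the empty set. We shall not need the dual chain itself.

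%======================================================================
\section{Comparison and unique equilibrium}\label{sec:main}
%======================================================================

The next lemma is the linear case of Kamke's comparison principle \citep{kamke1932}. Its proof is included for completeness.

\begin{lemma}\label{lem:pos}
Let $z:[0,\infty)\to\R^m$ be locally absolutely continuous, with $z(0)\ge0$ and $\dot z\ge M(t)z$ almost everywhere, where the $M(t)$ are uniformly bounded Metzler matrices. Then $z(t)\ge0$ for all $t$.
\end{lemma}

\begin{proof}
Let $|M_{ij}|\le K$ and $N=\sum_i\max\{-z_i,0\}$. If $z_i<0$, dropping the terms with $z_j\ge0$, which are nonnegative, gives $\dot z_i\ge\sum_jM_{ij}z_j\ge-KN$. Thus $\dot N\le mKN$ almost everywhere. As $N(0)=0$, Gronwall's lemma gives $N\equiv0$.
\end{proof}

\begin{proposition}[Comparison with a scaled solution]\label{prop:key}
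Under Assumption~\ref{ass:main}, let $h$ and $\tilde h$ be the hitting probabilities of two solutions of~\eqref{eq:mf}, with interventions $u\le\tilde u$ and arbitrary initial laws. Let $0<\delta\le(1-u_k(t))\alpha_k^0$ for all $k$ and $t$. Then
\begin{equation}\label{eq:key}
h(t)\ge(1-e^{-\delta t})\,\tilde h(t)\qquad\text{for all }t\ge0.
\end{equation}
\end{proposition}

\begin{proof}
The coefficients $c,d,G$ below are those of $u$. Put $r=1-e^{-\delta t}$ and $v=r\tilde h$. Expanding~\eqref{eq:h}, we find
\[
F_u(v)-rF_u(\tilde h)=(1-r)\big(c+r\sigma(\tilde h)\,d\,\tilde h\big)\ge(1-r)\,\delta\,\tilde h=\dot r\,\tilde h,
\]
since $c_A\ge\delta\ge\delta\tilde h_A$. Also $F_u(\tilde h)\ge F_{\tilde u}(\tilde h)$, because the coefficients $c_A,d_A,b_{jk}$ are nonincreasing in $u$ and multiply the nonnegative numbers $1-\tilde h_A$, $\sigma(\tilde h)(1-\tilde h_A)$ and $\tilde h_{A\cup\{j\}}-\tilde h_A$. Hence $F_u(v)\ge rF_{\tilde u}(\tilde h)+\dot r\tilde h=\dot v$, and $z=h-v$ satisfies
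\[
\dot z\ge F_u(h)-F_u(v)=Gz-\big(c+\sigma(h)d\big)z+\sigma(z)\,d\,(1-v).
\]
The right-hand side is a bounded Metzler matrix applied to $z$: the second term is diagonal, and the third has nonnegative coefficients since $v\le1$. As $z(0)=h(0)\ge0$, Lemma~\ref{lem:pos} gives $z\ge0$.
\end{proof}

We can now prove Theorem~4.9 of \citep{soma2026}, to which we add the estimate~\eqref{eq:rate}.

\begin{theorem}[Unique equilibrium]\label{thm:main}
Let Assumption~\ref{ass:main} hold and let $u\in[0,\bar u]^n$ be constant.
\begin{enumerate}
\item[(i)] The equation $g_u(s)=s$ has a single root $s^*(u)$ in $[0,\infty)$, and $0<s^*(u)\le\hat\omega$. The law $p^*=\pi_u(s^*(u))$ is the only equilibrium of~\eqref{eq:mf}, and every solution converges to it. More precisely, with $\delta=\min_k(1-u_k)\alpha_k^0$ and $h^*$ the hitting probabilities of $p^*$,
\begin{equation}\label{eq:rate}
\max_A|h_A(t)-h_A^*|\le e^{-\delta t},\qquad\|p(t)-p^*\|_1\le3^ne^{-\delta t}.
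\end{equation}
\item[(ii)] The map $u\mapsto s^*(u)$ is continuous, and nonincreasing in each coordinate.
\item[(iii)] The ratio $g_u(s)/s$ is strictly decreasing in $s\in(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $g_u$ is continuous with values in $(0,\hat\omega]$, it has a fixed point, and all its fixed points lie in that interval. A law $p$ is an equilibrium exactly when $p=\pi_u(s(p))$, so the maps $\pi_u$ and $p\mapsto s(p)$ are inverse bijections between roots and equilibria. Fix an equilibrium $p^*$. Apply~\eqref{eq:key} with $\tilde u=u$ to an arbitrary solution and to the constant solution $p^*$, in both orders:
\[
-e^{-\delta t}h^*\le h(t)-h^*\le e^{-\delta t}h(t).
\]
This gives the first bound in~\eqref{eq:rate}. The second follows from~\eqref{eq:inv}, as there are $3^n$ pairs $B\subset x$. Every solution thus tends to $p^*$, so there is no other equilibrium and no other root.

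(ii) For $u\le\tilde u$, apply~\eqref{eq:key} to the two equilibria, let $t\to\infty$ and apply $\sigma$: this gives $s^*(u)\ge s^*(\tilde u)$. If $u^i\to u$, every limit point of the bounded sequence $s^*(u^i)$ solves $g_u(s)=s$, and so equals $s^*(u)$.

(iii) Let $\lambda>0$. Replacing $\omega$ by $\omega/\lambda$, with $\eta$ and all the other parameters fixed, preserves Assumption~\ref{ass:main} and $\pi_u$, and turns $g_u$ into $g_u/\lambda$. By (i) for these weights, $g_u(s)/s$ takes the value $\lambda$ exactly once. The ratio is therefore injective and continuous on $(0,\infty)$, hence strictly monotone. It is positive and tends to $0$ at infinity, so it decreases.
\end{proof}

\begin{remark}[Several types of households]
The extension to finitely many types, noted in \citep{soma2026}, needs only a change of indices. Let type $i$ have proportion $\rho_i>0$ and its own rates satisfying Assumption~\ref{ass:main}. Index vectors by pairs $(i,A)$, let $G$ act on each type separately, and put $\sigma(v)=\sum_{i,k}\rho_i\omega_kv_{i,\{k\}}$. The form $\sigma$ still has nonnegative coefficients, so the proofs are unchanged. The bounds~\eqref{eq:rate} hold for each type, with $\delta$ the minimum over types and nodes.
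\end{remark}

%======================================================================
\section{Further consequences}\label{sec:further}
%======================================================================

The results of this section are not needed for Theorem~\ref{thm:main}. The first supplies the local information used in the control problem of \citep{soma2026}.

\begin{corollary}[Linear stability]\label{cor:linear}
In the setting of Theorem~\ref{thm:main}, the eigenvalues of the linearisation of~\eqref{eq:mf} at $p^*$, within the hyperplane $\sum_xp(x)=1$, have real part at most $-\delta$. Moreover $g_u'(s^*(u))<1$.
\end{corollary}

\begin{proof}
Write $s^*=s^*(u)$. By~\eqref{eq:inv}, the $h_A$ are affine coordinates on the hyperplane. In them the linearisation is the Metzler matrix $Jz=Gz-(c+s^*d)z+\sigma(z)d(1-h^*)$. From $F_u(h^*)=0$ we get $Jh^*=-c-s^*dh^*\le-\delta h^*$. All coordinates of $h^*$ are positive, so $\operatorname{diag}(h^*)^{-1}J\operatorname{diag}(h^*)$ is a Metzler matrix with row sums at most $-\delta$, and Gershgorin's theorem gives the first claim.

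Theorem~\ref{thm:main}(iii) gives $g_u'(s^*)\le1$. The hitting probabilities of $\pi_u(s)$ solve $(c+sd)(1-h)+Gh=0$. Their derivative $y$ in $s$ at $s^*$ therefore satisfies $\sigma(y)=g_u'(s^*)$ and $Jy=(\sigma(y)-1)\,d(1-h^*)$. If $g_u'(s^*)=1$, then $y\ne0$ and $Jy=0$, contrary to the first claim.
\end{proof}

Testing the Jacobian on the equilibrium vector is a standard device for network SIS models; see \citet[Section~4.2]{khanafer2016}. Two hypotheses of the turnpike results of \citep{soma2026} now hold automatically. The stability of the linearisation, assumed in Theorem~5.10 there, is Corollary~\ref{cor:linear}. The constant $C_0$ of Assumption~5.7 there is $\sup_T\int_0^T\sum_kw_k(h_{\{k\}}(t)-h^*_{\{k\}})\,dt$ for a constant intervention and weights $w_k\ge0$, and by~\eqref{eq:rate} it is at most $\sum_kw_k/\delta$.

Lemma~\ref{lem:pos} also gives the comparison theorem \citep[Theorem~4.2]{soma2026} without coupling or iteration, by the generator method used for linear chains \citep{massey1987}. A family $\Gamma$ of states is \emph{increasing} if it is closed under taking supersets.

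\begin{proposition}[Stochastic order]
Under Assumption~\ref{ass:main}, let $p$ and $\tilde p$ solve~\eqref{eq:mf} with interventions $u\le\tilde u$. If $p(\Gamma)\ge\tilde p(\Gamma)$ for every increasing $\Gamma$ at time $0$, the same holds at all times.
\end{proposition}

\begin{proof}
The chain applies maps $\psi$ of three kinds to its state: add $k$; add $k$ if $j$ is present; remove $k$. Their rates $q_\psi$ are $c_k+d_ks(p)$, $b_{jk}$ and $\gamma_k$. Each map preserves inclusion, so $\psi^{-1}\Gamma$ is increasing when $\Gamma$ is. For increasing $\Gamma$, the differences $z_\Gamma=p(\Gamma)-\tilde p(\Gamma)$ satisfy
\[
\dot z_\Gamma=\sum_\psi q_\psi\,(z_{\psi^{-1}\Gamma}-z_\Gamma)+\sum_\psi(q_\psi-\tilde q_\psi)\big[\tilde p(\psi^{-1}\Gamma)-\tilde p(\Gamma)\big].
\]
For the third kind, $q_\psi=\tilde q_\psi$. For the first two kinds, $\psi^{-1}\Gamma\supset\Gamma$, so the bracket is nonnegative, and $q_\psi-\tilde q_\psi$ is at least $d_k(s(p)-s(\tilde p))$ and $0$ respectively. Since $s(p)-s(\tilde p)=\sum_j\omega_jz_{\{x:\,j\in x\}}$, we obtain $\dot z\ge M(t)z$ with $M(t)$ bounded and Metzler, and Lemma~\ref{lem:pos} applies.
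\end{proof}

%======================================================================
\section{Discussion}\label{sec:discussion}
%======================================================================

Two features account for the saving. In the coordinates $h_A$, sub-homogeneity is a one-line property of the vector field, so it need not be proved for stationary laws by following transmission paths. And the scaled solution starts from zero, so it can be compared with any solution at all. Attraction then comes first, with no extremal equilibria to construct, and uniqueness of the root follows from it. The strict decrease of $g_u(s)/s$, which in \citep{soma2026} needs its own coupling, is just uniqueness for all multiples of $\omega$.

The rate $\delta$ has a familiar meaning. An additive particle system with spontaneous births at a rate bounded below is exponentially ergodic, because a dual process that survives is killed at no less than that rate \citep[Chapter~II]{griffeath1979}. Inequality~\eqref{eq:key} is a counterpart of this fact for the nonlinear equation. A probabilistic derivation would go through the finite community and its mean-field limit, or through a tree representation such as that of \citet{mach2020}. One could also approach~\eqref{eq:h} through the general theory of sublinear cooperative systems \citep{smith1986,bokharaie2011}. The explicit subsolution makes these results unnecessary here.

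The argument has limits. It needs acquisition rates that are additive over the carriers, and a positive background rate at every node, as does the theorem in \citep{soma2026}. It therefore does not give the threshold theorems of \citep{ball1999,neal2006,forien2022}. The rate is independent of transmission and feedback but can be conservative: at the long-run optimum for Tenkodogo, $\delta\approx0.064$, while the slowest linear rate computed in \citep{soma2026} is $0.61$. We have not revisited the mean-field limit or the optimal control theorems of that paper.

%======================================================================
\section{Conclusion and remarks}
%======================================================================

For the household model with positive background acquisition, the uniqueness of the equilibrium, its global attraction and its monotone dependence on a constant intervention all follow from inequality~\eqref{eq:key}. The inequality also applies to interventions that vary in time. Under any common intervention, the prevalences of two communities with the same rates differ at time $t$ by at most $\exp(-(1-\bar u)\,t\min_k\alpha_k^0)$, whatever their initial states.

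\begin{thebibliography}{15}

\bibitem[Ball(1999)]{ball1999}
F.~Ball.
\newblock Stochastic and deterministic models for SIS epidemics among a population partitioned into households.
\newblock \emph{Mathematical Biosciences}, 156:41--67, 1999.

\bibitem[Bokharaie et~al.(2011)]{bokharaie2011}
V.~S. Bokharaie, O.~Mason, and F.~Wirth.
\newblock Stability and positivity of equilibria for subhomogeneous cooperative systems.
\newblock \emph{Nonlinear Analysis}, 74(17):6416--6426, 2011.

\bibitem[Forien and Pardoux(2022)]{forien2022}
R.~Forien and \'E.~Pardoux.
\newblock Household epidemic models and McKean--Vlasov Poisson driven stochastic differential equations.
\newblock \emph{The Annals of Applied Probability}, 32(2):1210--1233, 2022.

\bibitem[Ghoshal et~al.(2004)]{ghoshal2004}
G.~Ghoshal, L.~M. Sander, and I.~M. Sokolov.
\newblock SIS epidemics with household structure: the self-consistent field method.
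\newblock \emph{Mathematical Biosciences}, 190:71--85, 2004.

\bibitem[Griffeath(1979)]{griffeath1979}
D.~Griffeath.
\newblock \emph{Additive and Cancellative Interacting Particle Systems}.
\newblock Lecture Notes in Mathematics 724. Springer, Berlin, 1979.

\bibitem[Harris(1978)]{harris1978}
T.~E. Harris.
\newblock Additive set-valued Markov processes and graphical methods.
\newblock \emph{The Annals of Probability}, 6(3):355--378, 1978.

\bibitem[Kamke(1932)]{kamke1932}
E.~Kamke.
\newblock Zur Theorie der Systeme gew\"ohnlicher Differentialgleichungen. II.
\newblock \emph{Acta Mathematica}, 58:57--85, 1932.

\bibitem[Khanafer et~al.(2016)]{khanafer2016}
A.~Khanafer, T.~Ba\c{s}ar, and B.~Gharesifard.
\newblock Stability of epidemic models over directed graphs: a positive systems approach.
\newblock \emph{Automatica}, 74:126--134, 2016. Section number as in arXiv:1407.6076.

\bibitem[Krasnosel'skii(1964)]{krasnoselskii1964}
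M.~A. Krasnosel'skii.
\newblock \emph{Positive Solutions of Operator Equations}.
\newblock Noordhoff, Groningen, 1964.

\bibitem[Lajmanovich and Yorke(1976)]{lajmanovich1976}
A.~Lajmanovich and J.~A. Yorke.
\newblock A deterministic model for gonorrhea in a nonhomogeneous population.
\newblock \emph{Mathematical Biosciences}, 28:221--236, 1976.

\bibitem[Mach et~al.(2020)]{mach2020}
T.~Mach, A.~Sturm, and J.~M. Swart.
\newblock Recursive tree processes and the mean-field limit of stochastic flows.
\newblock \emph{Electronic Journal of Probability}, 25, 2020. arXiv:1812.10787.

\bibitem[Massey(1987)]{massey1987}
W.~A. Massey.
\newblock Stochastic orderings for Markov processes on partially ordered spaces.
\newblock \emph{Mathematics of Operations Research}, 12(2):350--367, 1987.

\bibitem[Neal(2006)]{neal2006}
P.~Neal.
\newblock Stochastic and deterministic analysis of SIS household epidemics.
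\newblock \emph{Advances in Applied Probability}, 38(4):943--968, 2006.

\bibitem[Smith(1986)]{smith1986}
H.~L. Smith.
\newblock Cooperative systems of differential equations with concave nonlinearities.
\newblock \emph{Nonlinear Analysis}, 10(10):1037--1052, 1986.

\bibitem[Soma et~al.(2026)]{soma2026}
M.~Soma, P.~Sawadogo, Y.~F. Bacye, E.~Bako, M.~Sissao, M.~Sarigda, and A.~Kiemde.
\newblock Optimal One Health control of antimicrobial resistance: a household mean-field model with community feedback and parameters from Burkina Faso.
\newblock arXiv:2611.16617, 2026.

\end{thebibliography}

\end{document}
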